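# A Sharp Threshold for the Failure of Lloyd's k-Means Algorithm in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's k-means algorithm can fail on high-dimensional data that are easy to cluster. Take $n$ samples in dimension $d$ from a two-component Gaussian Mixture Model (GMM) with center variance $\tau^2$ and noise variance $\sigma^2$. Almost every partition is known to be a fixed point when $\sigma^2\gtrsim n\tau^2$ and $d\gtrsim n^3$. We find where the failure begins by following the entire run of the algorithm. For $d\gg n$ and $\sqrt n\ll\sigma^2/\tau^2\le n^{1-\varepsilon}$, there is a sharp threshold at $d=2n\log(n\tau^2/\sigma^2)$. Below it, almost every initial partition leads to exact recovery. Above it, almost every initial partition is returned nearly unchanged. Almost all partitions become fixed points only at a second threshold, $d=2n\log n$. We also find the limiting proportion of each outcome at lower noise levels.

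## 1 Introduction

Lloyd's algorithm [3] is the standard method for k-means clustering. It alternates between averaging each cluster and assigning each sample to the nearest average. Every sample pulls its own cluster's average toward itself, and in high dimensions this pull can outweigh the signal.

Silva-Sánchez and Lederman [1] made this effect precise for a two-component GMM. Write

$$L=\frac{n\tau^2}{2\sigma^2},\qquad \alpha=\frac dn .$$

Their main result [1, Section 2.6] states that almost all partitions are fixed points when $L$ stays below a constant smaller than $1$ and $d\gtrsim n^3$. Lederman et al. [2, Corollary 3.8] work in the same regime and contrast it with the success of Hartigan's algorithm. The discussion in [1] asks what happens at lower noise and dimension, and how likely the algorithm is to get stuck when not all typical partitions are fixed points. Its experiments also suggest that adding informative dimensions can make the output worse.

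We answer these questions for $d/n\to\infty$. Informally, when $\sigma^2/\tau^2\gg\sqrt n$, almost every initial partition behaves as follows (Theorem 2.12).

| Dimension | Outcome |
|---|---|
| $n\ll d<2n\log L$, with $L\ge n^{\varepsilon}$ | exact recovery in a bounded number of iterations |
| $2n\log L<d<2n\log n$ | the algorithm moves, but stops after $o(n)$ reassignments |
| $d>2n\log n$ | the initial partition is a fixed point |

Thus the conclusion of [1] holds with $2n\log n$ in place of $n^3$ and with noise $\sigma^2/\tau^2\gg\sqrt n$ in place of order $n$. Neither condition can be weakened (Theorems 2.12 and 2.13). Our main contribution is the first threshold, which separates success from failure. Typical partitions fail to be fixed points on both sides of it, so we must analyze the whole run.

Recovery guarantees for Lloyd-type iterations, such as those of Lu and Zhou [4] and Ndaoud [5], start from an informative initialization. Ndaoud also removes the diagonal of the Gram matrix, which is the source of the pull described above. The last stage of our recovery proof is a contraction argument of their kind. We borrow two further tools: energy functions for threshold networks [6], and the Gaussian conditioning technique of Bolthausen [7] and Bayati and Montanari [8]. The growth of a small random overlap has been studied for other algorithms, including Expectation Maximization [9] and approximate message passing [10].

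Section 2 develops the results and Section 3 discusses their scope. Appendix A describes the model, Appendix B lists standard facts, and Appendix C contains most of the proofs.

## 2 Analytical Apparatus

The samples are $x_i=\mu^{\mathrm{True}}_{y_i}+\xi_i\in\mathbb R^d$, where the centers $\mu^{\mathrm{True}}_{\pm1}\sim N(0,\tau^2I_d)$ and the noise vectors $\xi_i\sim N(0,\sigma^2I_d)$ are independent. The true labels $y\in\{\pm1\}^n$ are deterministic. A bar denotes the average of a vector's entries. The parameters may depend on $n$, and we assume throughout that

$$n\to\infty,\qquad \alpha\to\infty,\qquad \bar y\to0 .$$

Independent equiprobable labels are covered by conditioning on them.

A *partition* is a nonconstant $z\in\{\pm1\}^n$. The run started at $z^0$ is $z^0,z^1,\dots$. Let $M_t$ be the number of reassignments in its first $t$ iterations, counted with multiplicity. We call $z^0$

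- *fixed* if $M_\infty=0$;
- *trapped* if $M_\infty\le n/\alpha$;
- *recovering* if the run reaches $y$ or $-y$ and stays there.

"With high probability" (w.h.p.) means with probability tending to $1$. A property holds for *almost all partitions* if the fraction of partitions that lack it tends to $0$ in probability. By Markov's inequality, it suffices that it hold w.h.p. for a uniform $z^0$ independent of the data. Matrix norms are operator norms, and $\operatorname{sgn}0=1$.

### 2.1 One Iteration in Terms of the Gram Matrix

Put $D=d-1$ and $P=I-\mathbf 1\mathbf 1^\top/n$. As explained in Appendix A, we may take the data matrix to be $X=[\Delta y+\eta,\ \Xi]$. Here $\Delta^2\sim L\chi^2_d/n$, the vector $\eta\in\mathbb R^n$ and the matrix $\Xi\in\mathbb R^{n\times D}$ are standard Gaussian, and the three are independent. Define

$$\eta'_i=\eta_i\mathbf 1\{\eta_i^2\le L\},\qquad \tilde\eta=P(\eta-\eta'),\qquad u=P(y+\eta'/\Delta),\qquad \hat L=n\Delta^2/D .$$

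The centered Gram matrix then splits as

$$\frac1D PXX^\top P=P+\frac{\hat L}{n}uu^\top+N,\qquad N=W+R, \tag{1}$$

where

$$W=P\Big(\frac{\Xi\Xi^\top}{D}-I\Big)P,\qquad R=\frac{\Delta(u\tilde\eta^\top+\tilde\eta u^\top)+\tilde\eta\tilde\eta^\top}{D}.$$

**Lemma 2.1.** *Almost surely, one iteration maps each partition $z$ to the partition*

$$\operatorname{sgn}\big(z+Nz+\kappa\mathbf 1+f\big),\qquad f=h\,(u+\nu\mathbf 1), \tag{2}$$

*where*

$$h=\frac{\hat L\langle u,z\rangle}{n},\qquad \nu=\frac{\bar z\,\langle u,z\rangle}{n(1-\bar z^2)},\qquad \kappa=\frac{\bar z\,z^\top Nz}{n(1-\bar z^2)} .$$

*Moreover,*

$$|\kappa|\le\|N\|,\qquad |\nu|\le\|u\|_\infty\frac{|\bar z|}{1+|\bar z|},\qquad \|f\|_\infty\le\frac{\hat L}{4}\big(\max_i u_i-\min_i u_i\big)^2. \tag{3}$$

The term $z$ in (2) is the pull of each sample on its own center, and $f$ is the signal. We write $h_t,\nu_t,\kappa_t,f^t$ for the values at $z^t$.

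**Definition 2.2.** A sequence of values of $(\Delta,\eta,z^0)$ is *regular* if

$$\hat L/L\to1,\qquad \|u-y\|_\infty\to0,\qquad \bar z^0\to0,\qquad \frac{\sqrt n}{\log n}\le|\langle u,z^0\rangle|\le\sqrt n\log n,$$

$$\|R\|\le5\alpha^{-1/2},\qquad \|Rz^0\|_\infty\to0,\qquad R=0\ \text{ whenever } L\ge3\log n .$$

**Lemma 2.3.** *For a uniform $z^0$, the limits in Definition 2.2 hold in probability and the other conditions hold w.h.p. Also, $\langle u-y,z^0\rangle/\sqrt n\to0$ in probability.*

By Fact 1, $\|W\|\le3\alpha^{-1/2}$ w.h.p. Hence $\|N\|\le8\alpha^{-1/2}$ w.h.p.

### 2.2 The Number of Reassignments in a Run

While the signal is weaker than the pull, every reassignment must be paid for by an increase in $z^\top Nz$. This gives a deterministic bound that does not depend on the length of the run.

**Lemma 2.4.** *Suppose that $\|f^s\|_\infty\le F$ for all $s<t$, and that $F+2\|N\|<1$. Then*

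$$M_t\le\frac{n\|N\|^2}{(1-F-2\|N\|)^2}. \tag{4}$$

*Furthermore, with $r_i=-z_i^0(Nz^0)_i$, every $b\ge0$ satisfies*

$$(1-F-b-3\|N\|)\,M_t\le\sum_i(r_i-b)_+ . \tag{5}$$

At the noise levels of [1, 2], this already shows that $d\gg n$ stalls every initialization, even one chosen using the data.

**Corollary 2.5.** *Fix $\varepsilon\in(0,1)$ and let $L\le1-\varepsilon$. W.h.p., every initial partition has $M_\infty\le65n/(\varepsilon^2\alpha)=o(n)$.*

*Proof.* By (3) and Lemma 2.3, we may use $F=1-\varepsilon+o(1)$ in (4) for all runs at once. ∎

### 2.3 The Distribution of the Noise Along a Run

In Sections 2.3–2.5 we condition on a regular sequence $(\Delta,\eta,z^0)$, so that only $\Xi$ is random. We fix an integer $T\ge0$. Constants $C$ may depend on $T$, and $o(1)$ terms are deterministic.

**Lemma 2.6.** *On an enlarged probability space there are i.i.d. vectors $g_1,\dots,g_n\sim N(0,I_{T+1})$, random vectors $c_t\in\mathbb R^{T+1}$, and random functions $\ell_t:\{\pm1\}^{t+1}\to\mathbb R$ such that, for all $i$ and all $s,t\le T$,*

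$$(Wz^t)_i=\langle c_t,g_i\rangle+\ell_t(z_i^0,\dots,z_i^t),\qquad D\langle c_s,c_t\rangle=(z^s)^\top(P+W)z^t. \tag{6}$$

The coefficients $c_t$ and $\ell_t$ may depend on the $g_i$. Let $\Gamma$ be the matrix with rows $g_i$. By Fact 1, the event

$$\mathcal E=\{\|W\|\le3\alpha^{-1/2},\ \|\Gamma\|\le2\sqrt n\}$$

holds w.h.p. For $j=\pm1$, put $\theta_s^j=1+j\big(\ell_s(j,\dots,j)+\kappa_s\big)$. This is the barrier faced at time $s$ by a sample that has never left cluster $j$.

**Lemma 2.7.** *Suppose that $\mathcal E$ holds, $t\le T$, and $M_t\le100n/\alpha$. Then, for $r,s\le t$:*

1. *$\|c_s\|=(1+o(1))\alpha^{-1/2}$ and $|\ell_s(j,\dots,j)|+|\theta_s^j-1|\le C\alpha^{-1/2}$.*
2. *$|\theta^j_s-\theta^j_t|\le C\|c_s-c_t\|$.*
3. *The unit vectors $p=c_t/\|c_t\|$ and $p_s=(c_s-c_t)/\|c_s-c_t\|$, the latter defined when $c_s\ne c_t$, satisfy*
$$\langle p_r,p_s\rangle\ge-C\alpha^{-1/2},\qquad |\langle p_s,p\rangle|\le C\alpha^{-1/2}.$$

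For $T=0$, the construction gives a positive scalar $c_0$. So on $\mathcal E$, uniformly in $i$,

$$(Nz^0)_i=c_0g_i+o(1),\qquad c_0=(1+o(1))\alpha^{-1/2}. \tag{7}$$

### 2.4 The Response of a Single Sample to the Signal

Assume here that $R=0$, and let $t\le T$. Set $A_s(\omega_0,\dots,\omega_s)=\omega_s+\ell_s(\omega_0,\dots,\omega_s)+\kappa_s$. A *test sample* with initial label $j$, noise $g\in\mathbb R^{T+1}$ and signals $\zeta=(\zeta_0,\dots,\zeta_t)$ has the labels

$$\omega_0=j,\qquad \omega_{s+1}=\operatorname{sgn}\big(A_s(\omega_0,\dots,\omega_s)+\langle c_s,g\rangle+\zeta_s\big). \tag{8}$$

By (2) and (6), the choice $j=z_i^0$, $g=g_i$, $\zeta_s=f_i^s$ reproduces the labels of sample $i$. Let $\Psi_t^j(\zeta)$ be the mean of $\omega_{t+1}$ over a standard Gaussian $g$, with all coefficients held fixed.

**Lemma 2.8.** *W.h.p., for all $t\le T$,*

$$\Big|h_{t+1}-\frac{\hat L}{n}\sum_iu_i\Psi_t^{z_i^0}(f_i^0,\dots,f_i^t)\Big|\le\frac{\hat L\log n}{\sqrt n}.$$

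The next lemma is the key estimate. Earlier iterations remove samples from the decision boundary, and part 1 shows that enough remain to respond to the current signal. Part 2 limits the influence of earlier signals.

**Lemma 2.9.** *The function $\Psi_t^j$ is nondecreasing in $\zeta_t$. Under the hypotheses of Lemma 2.7, the following hold uniformly in $\zeta$.*

1. *If $j\zeta_t<0$, then*
$$|\Psi_t^j(0,\dots,0,\zeta_t)-\Psi_t^j(0)|\ge e^{-\alpha/2-o(\alpha)}\min(|\zeta_t|,1).$$
2. *If $|\zeta_s|\le\delta\le1/\alpha$ for all $s<t$, then*
$$|\Psi_t^j(\zeta)-\Psi_t^j(0,\dots,0,\zeta_t)|\le e^{-\alpha/2+o(\alpha)}\,\delta .$$

**Remark (Intuition).** A small signal $h$ moves a fraction of roughly $e^{-\alpha/2}|h|$ of the samples toward their true clusters. This produces a new signal of size roughly $Le^{-\alpha/2}|h|$. The gain $Le^{-\alpha/2}$ equals $1$ at $d=2n\log L$.

### 2.5 A Typical Partition is Trapped or Recovering

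In the next two theorems, the sequence is regular and $|h_0|\to H\in[0,\infty]$.

**Theorem 2.10 (Trapping).**

1. *Fix $0<b<1-H$ and suppose that $Le^{-\alpha b^2/2}\to0$. Then w.h.p. $M_\infty\le ne^{-\alpha b^2/2}$.*
2. *Suppose that $H>1$, or that $H<1$ and $\limsup\alpha(1-H)^2/\log n<2$. Then w.h.p. $z^0$ is not fixed.*

**Theorem 2.11 (Recovery).** *Fix $\varepsilon\in(0,1)$, and suppose that one of the following holds.*

1. *$H=0$, $L\ge n^\varepsilon$, and $\alpha\le(2-\varepsilon)\log L$.*
2. *$0<H<1$, $L\ge\varepsilon\sqrt n$, and $\limsup\alpha(1-H)^2/\log n<1$.*
3. *$H>1$ and $L\ge\varepsilon\sqrt n$.*

*Then w.h.p. $z^0$ is recovering, and the number of iterations is bounded in terms of $\varepsilon$.*

### 2.6 The Thresholds for Almost All Partitions

We now remove the conditioning.

**Theorem 2.12 (Main result).** *Let $d/n\to\infty$ and $\sigma^2/(\tau^2\sqrt n)\to\infty$, and fix $\varepsilon\in(0,1)$.*

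1. *If $d\ge(2+\varepsilon)n\log L$, then almost all partitions are trapped, with*
$$M_\infty\le n\exp\big(-(1-\varepsilon/4)\,d/(2n)\big),$$
*and their outputs agree with $y$ on a fraction $1/2+o(1)$ of the samples.*
2. *If $d\le(2-\varepsilon)n\log L$ and $L\ge n^\varepsilon$, then almost all partitions are recovering, in a number of iterations bounded in terms of $\varepsilon$.*
3. *If $d\ge(2+\varepsilon)n\log n$, then almost all partitions are fixed. If $d\le(2-\varepsilon)n\log n$, then almost all are not fixed.*

*Proof.* Take $z^0$ uniform. Since $L=o(\sqrt n)$, Lemma 2.3 gives $h_0\to0$ in probability. Suppose a conclusion failed with probability at least $c>0$ along a subsequence. By Lemma 2.3, we could then select a regular sequence with $h_0\to0$ whose conditional failure probability is at least $c/2$. It therefore suffices to treat regular sequences with $H=0$.

For part 1, apply Theorem 2.10(1) with $b^2=1-\varepsilon/4$. Its hypothesis holds because $b^2/2>1/(2+\varepsilon)$. The claim about the output follows from $M_\infty=o(n)$ and $\langle y,z^0\rangle=o(n)$.

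Part 2 is Theorem 2.11(1).

If $\alpha\ge(2+\varepsilon)\log n$, then part 1 applies, since $L\le n$ eventually, and its bound is less than $1$. The last assertion is Theorem 2.10(2). ∎

At lower noise, the outcome depends on the accidental overlap between the initial partition and the truth.

**Theorem 2.13 (Lower noise).** *Let $d/n\to\infty$, and suppose that*

$$\frac{\sigma^2}{\tau^2\sqrt n}\to\lambda\in[0,\infty),\qquad \frac{d}{n\log n}\to a\in[0,\infty].$$

*For $Z\sim N(0,1)$ and $k=1,2$, put*

$$\pi_k=\Pr\Big(|Z|<2\lambda\big(1-\sqrt{k/a}\big)_+\Big),$$

*with $\pi_k=0$ if $a=0$. The fractions of fixed, trapped and recovering partitions converge in probability to $\pi_2$, $\pi_1$ and $1-\pi_1$, respectively.*

*Proof.* Let $H_n(z)=L|\langle y,z\rangle|/n$, which does not depend on the data. For a uniform $z^0$, the variable $H_n(z^0)$ converges in law to $|Z|/(2\lambda)$, read as $\infty$ if $\lambda=0$. By Lemma 2.3, $|h_0|/H_n(z^0)\to1$ in probability. It thus suffices to show that, for almost all $z$,

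- $z$ is fixed exactly when $H_n(z)<1-\sqrt{2/a}$;
- $z$ is trapped exactly when $H_n(z)<1-\sqrt{1/a}$;
- $z$ is recovering exactly when $H_n(z)>1-\sqrt{1/a}$.

The limit law has no finite atom. The selection argument in the previous proof, followed by passage to a subsequence, therefore reduces the claim to regular sequences with $H\in(0,\infty]$ different from $1$ and from both thresholds.

If $H<1-\sqrt{1/a}$, then $\lambda>0$ and $L=O(\sqrt n)$. Theorem 2.10(1), with $\sqrt{1/a}<b<1-H$, shows that $z^0$ is trapped. If $H<1-\sqrt{2/a}$, we may take $b>\sqrt{2/a}$, which gives $M_\infty<1$. If $H>1-\sqrt{2/a}$, Theorem 2.10(2) applies. If $H>1-\sqrt{1/a}$, case 2 or 3 of Theorem 2.11 applies. Finally, a regular $z^0$ cannot be both trapped and recovering for large $n$. ∎

Since $\pi_2<1$, the noise condition in Theorem 2.12 is necessary for almost all partitions to be fixed, however large $d$ is. If $\sigma^2/\tau^2=o(\sqrt n)$, almost all partitions are recovering whenever $d\gg n$.

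We also obtain a proof of the effect observed numerically in [1, Section 3.3], in the case of random initial partitions.

**Corollary 2.14 (More dimensions hurt).** *Let $n^\varepsilon\le L=o(\sqrt n)$ and $d\ge(2+\varepsilon)n\log L$. Almost all partitions are trapped on the full data, but are recovering if only the first $\lfloor n\log L\rfloor$ coordinates are kept.*

*Proof.* The truncated data follow the same model with the same $L$. Apply parts 1 and 2 of Theorem 2.12. ∎

## 3 Discussion and Conclusions

From a typical partition, Lloyd's algorithm succeeds by amplifying an accidental overlap with the truth. The amplification is carried by the samples that the noise has pushed to the decision boundary. Their proportion decays like $e^{-d/(2n)}$, so added dimensions switch the mechanism off. For example, let $\tau=1$ and $\sigma^2=n^\gamma$ with $1/2<\gamma<1$. Recovery ends at $d=2(1-\gamma)n\log n$, while typical partitions become fixed only at $d=2n\log n$.

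Our results are asymptotic and concern two balanced components with $d\gg n$. Part 1 of Theorem 2.12 needs no lower bound on $L$, but we have not proved a converse when $1\ll L=n^{o(1)}$. Data-dependent initializations such as k-means++ are covered only by Corollary 2.5. We leave these cases, larger numbers of clusters, and the masked GMM of [1] open.

## References

[1] D. Silva-Sánchez and R. R. Lederman, "An observation on Lloyd's k-means algorithm in high dimensions," arXiv:2506.14952, 2025.

[2] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory, "The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it," arXiv:2602.09936, 2026.

[3] S. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[4] Y. Lu and H. H. Zhou, "Statistical and computational guarantees of Lloyd's algorithm and its variants," arXiv:1612.02099, 2016.

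[5] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, vol. 50, 2022.

[6] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Appl. Math.*, vol. 12, 1985.

[7] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[8] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] Y. Wu and H. H. Zhou, "Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations," *Math. Stat. Learn.*, vol. 4, 2021.

[10] G. Li, W. Fan, and Y. Wei, "Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization," *Proc. Natl. Acad. Sci.*, vol. 120, 2023.

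[11] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[12] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A. Model and Problem Formulation

Given a partition $z$, let $\mu_\pm$ be the averages of the samples with $z_i=\pm1$. One iteration gives sample $i$ the label

$$\operatorname{sgn}\Big\langle x_i-\frac{\mu_++\mu_-}{2},\ \mu_+-\mu_-\Big\rangle. \tag{9}$$

Each inner product is a nonzero polynomial in the data, as orthonormal $x_i$ show. So almost surely there are no ties for any $z$, and $\mu_+\ne\mu_-$. The inner product averages to $\pm\|\mu_+-\mu_-\|^2/2$ over cluster $\pm$, so no cluster becomes empty.

The rule (9) is invariant under translation, rotation and scaling. Condition on the true centers, subtract their midpoint, rotate their difference onto the first axis, and divide by $\sigma$. This gives $X=[\Delta y+\eta,\ \Xi]$ with $\Delta=\|\mu_{+1}^{\mathrm{True}}-\mu_{-1}^{\mathrm{True}}\|/(2\sigma)$, so that $\Delta^2\sim L\chi_d^2/n$.

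## Appendix B. Preliminaries

**Fact 1 (Singular values [11, Theorem II.13]).** For $k\le m$, the singular values of a standard Gaussian $m\times k$ matrix all lie within $\sqrt k+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$.

**Fact 2 (Gaussian conditioning [7, 8]).** Reveal finitely many products $\Xi^\top v$ or $\Xi w$ of a standard Gaussian matrix, choosing each direction as a function of the products already revealed. Let $V$ and $B$ be the spans of the directions $v$ and $w$. Conditionally on these products, the block of $\Xi$ from $B^\perp$ to $V^\perp$ is standard Gaussian.

**Fact 3 (Uniform deviations).** Let $g_1,\dots,g_n$ be independent. Consider a countable family of tuples $(\phi_1,\dots,\phi_n)$ of functions bounded in absolute value by $2$. Suppose that, for each value of $(g_i)$, the vector $(\phi_i(g_i))_i$ takes at most $S\ge2$ values over the family. Then

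$$\mathbb E\sup\Big|\sum_i\big(\phi_i(g_i)-\mathbb E\phi_i(g_i)\big)\Big|\le C\sqrt{n\log S}.$$

This is symmetrization followed by the sub-Gaussian maximal inequality [12, Sections 2.2–2.3].

## Appendix C. Proofs

### C.1 Proof of Lemma 2.1

Center the data and put $v=\sum_iz_ix_i$. Then $\mu_\pm=\pm v/(n(1\pm\bar z))$. So $\mu_+-\mu_-$ is a positive multiple of $v$, and the midpoint is $-\bar zv/(n(1-\bar z^2))$. With $G$ the matrix in (1), the rule (9) becomes

$$\operatorname{sgn}\Big(Gz+\frac{\bar z\,z^\top Gz}{n(1-\bar z^2)}\mathbf 1\Big).$$

The argument is linear in $G$. Since $Pz=z-\bar z\mathbf 1$ and $\|Pz\|^2=n(1-\bar z^2)$, the three terms of (1) contribute $z$, $f$ and $Nz+\kappa\mathbf 1$.

The bound on $\kappa$ follows from $N=PNP$. Since $u\perp\mathbf 1$,

$$|\langle u,z\rangle|=|\langle u,z-\operatorname{sgn}(\bar z)\mathbf 1\rangle|\le n\|u\|_\infty(1-|\bar z|),$$

which gives the bound on $\nu$. Finally, the averages of $u$ over the two clusters are $m_\pm=\pm\langle u,z\rangle/(n(1\pm\bar z))$, and

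$$f_i=\frac{\hat L(1-\bar z^2)}4\big[(u_i-m_-)^2-(u_i-m_+)^2\big].$$

This gives the bound on $f$. ∎

### C.2 Proof of Lemma 2.3

Since $\chi_d^2/d\to1$ in probability, so do $\hat L/L$ and $\Delta^2/(L\alpha)$. Hence $\|u-y\|_\infty\le|\bar y|+2\sqrt L/\Delta\to0$.

Up to total variation $2^{1-n}$, the entries of $z^0$ are independent fair signs. Thus $\bar z^0\to0$, and $\langle u-y,z^0\rangle$ has conditional mean $0$ and variance $\|u-y\|^2=o(n)$. Since $\langle y,z^0\rangle/\sqrt n$ converges in law to $N(0,1)$, the bounds on $|\langle u,z^0\rangle|$ follow.

By the law of large numbers, w.h.p.

$$\|\tilde\eta\|^2\le\min\Big(\sum_i\eta_i^2,\ \frac1L\sum_i\eta_i^4\Big)\le4n\min(1,1/L).$$

Therefore $\|R\|\le\big(4\Delta\|u\|\sqrt{n/L}+4n\big)/D=(4+o(1))\alpha^{-1/2}$.

W.h.p. $\max_i\eta_i^2\le3\log n$, so $R=0$ if $L\ge3\log n$. Otherwise, w.h.p. $\Delta\le2\sqrt{\alpha\log n}$ and every entry of $R$ is $O(\log n/n)$. Hoeffding's inequality in $z^0$ then gives $\|Rz^0\|_\infty=O((\log n)^{3/2}/\sqrt n)$ w.h.p. ∎

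### C.3 Proof of Lemma 2.4

Let $Q(z)=z^\top Nz/2$. Suppose that the step from $z^s$ moves $k$ samples, and put $v=z^{s+1}-z^s$. For a moved sample, $v_i=-2z_i^s$, and (2) gives $v_i(Nz^s)_i\ge2(1-F-\|N\|)$. Since $\|v\|^2=4k$,

$$Q(z^{s+1})-Q(z^s)=v^\top Nz^s+\tfrac12v^\top Nv\ge2k(1-F-2\|N\|).$$

Summing over $s<t$ yields

$$2M_t(1-F-2\|N\|)\le Q(z^t)-Q(z^0).$$

The set $J=\{i:z_i^t\ne z_i^0\}$ has at most $M_t$ elements. So the right side satisfies

$$Q(z^t)-Q(z^0)=\tfrac12(z^t-z^0)^\top N(z^t+z^0)\le2\|N\|\sqrt{nM_t},$$

which proves (4). It also satisfies

$$Q(z^t)-Q(z^0)=2\sum_{i\in J}r_i+Q(z^t-z^0)\le2\sum_i(r_i-b)_++2(b+\|N\|)M_t,$$

which proves (5). ∎

### C.4 Proofs for Section 2.3

*Proof of Lemma 2.6.* Let $V_t=\operatorname{span}(Pz^0,\dots,Pz^t)$ and $B_t=\Xi^\top V_t$, with $V_{-1}$ and $B_{-1}$ trivial. Almost surely $\Xi^\top$ is injective. Reveal $\Xi^\top$ on $V_0$, then $\Xi$ on $B_0$, then $\Xi^\top$ on $V_1$, and so on. Once $\Xi$ is known on $B_t$, so are $Wz^t$ and $z^{t+1}$. Hence Fact 2 applies.

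If $V_t\ne V_{t-1}$, let $w_t$ be the unit vector in $B_t\cap B_{t-1}^\perp$ with $\langle w_t,\Xi^\top Pz^t\rangle>0$. Just before $\Xi w_t$ is revealed, its projection onto $V_t^\perp$ is conditionally standard Gaussian. Add an independent standard Gaussian vector of $V_t$ to this projection, and take the sum as column $t$ of $\Gamma$. This column differs from $\Xi w_t$ by an element of $V_t$.

If $V_t=V_{t-1}$, set $w_t=0$ and use a fresh standard Gaussian column. In both cases the column is $N(0,I_n)$ conditionally on the past, so $\Gamma$ is standard Gaussian.

Define $(c_t)_s=\langle w_s,\Xi^\top Pz^t\rangle/D$, which vanishes for $s>t$. Then $\Xi^\top Pz^t/D=\sum_{s\le t}(c_t)_sw_s$. Taking inner products gives the second identity in (6). Applying $\Xi$ gives

$$Wz^t-\Gamma c_t\in\operatorname{span}(\mathbf 1,z^0,\dots,z^t),$$

which is the first identity. ∎

*Proof of Lemma 2.7.* Since $M_t=o(n)$, we have $\bar z^s=o(1)$. Also, for each $j$, at least $n/4$ samples have label $j$ at all times up to $t$.

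By (6), $D\|c_s\|^2=(1+o(1))n$. The vector $Wz^s-\Gamma c_s$ thus has norm at most $C\sqrt{n/\alpha}$, and at least $n/4$ of its entries equal $\ell_s(j,\dots,j)$. Together with $|\kappa_s|\le\|N\|$, this proves part 1.

Put $v_s=z^s-z^t$. It has at most $M_t$ nonzero entries, so $\|v_s\|_1\le C\sqrt{n/\alpha}\,\|v_s\|$. By (6),

$$D\langle c_r-c_t,c_s-c_t\rangle=\langle v_r,v_s\rangle+O(\alpha^{-1/2})\|v_r\|\|v_s\|,$$

$$D|\langle c_s-c_t,c_t\rangle|\le2\|v_s\|_1+\|W\|\|v_s\|\sqrt n\le C\sqrt{n/\alpha}\,\|v_s\|.$$

In particular, $\|c_s-c_t\|=(1+o(1))\|v_s\|/\sqrt d$. Whenever entry $i$ of $v_r$ or $v_s$ is nonzero, it equals $-2z_i^t$. Hence $\langle v_r,v_s\rangle\ge0$, and part 3 follows.

For part 2, the vector $Wv_s-\Gamma(c_s-c_t)$ has norm at most $C\sqrt n\|c_s-c_t\|$. At least $n/4$ of its entries equal $\ell_s(j,\dots,j)-\ell_t(j,\dots,j)$, which bounds this difference as required. Next, $\kappa$ is the product of $\bar z/(1-\bar z^2)$ and $z^\top Nz/n$. Between $z^s$ and $z^t$, these factors change by at most $C\|v_s\|/\sqrt n$ and $2\|N\|\|v_s\|/\sqrt n$. They are bounded by $1$ and $\|N\|$, respectively. So $|\kappa_s-\kappa_t|\le C\|v_s\|/\sqrt d\le C\|c_s-c_t\|$. ∎

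### C.5 Proofs for Section 2.4

*Proof of Lemma 2.8.* Because the coefficients depend on the $g_i$, we bound the deviation uniformly over all coefficients. Run (8) with $j=z_i^0$, $g=g_i$ and $\zeta_s=h_su_i+h'_s$. Treat the vectors $c_s$, the numbers $h_s,h_s'$, and the values of the functions $A_s$ as free parameters. Their total number $k$ depends only on $T$. Put $\phi_i(g_i)=u_i\omega_{t+1}$.

For fixed $(g_i)$, the vector $(\phi_i(g_i))_i$ is determined by the signs of at most $2^{T+2}n$ linear forms in the parameters. The corresponding hyperplane arrangement in $\mathbb R^k$ has at most $(Cn)^k$ faces.

It suffices to take the supremum over rational parameters. Indeed, approximate any parameter by rational ones, letting the values of $A_s$ converge from above and more slowly than the other parameters. The functions $\phi_i$ then converge pointwise, and so their means converge.

By Fact 3 and Markov's inequality, w.h.p. the supremum of $|\sum_i(\phi_i-\mathbb E\phi_i)|$ is at most $\sqrt n\log n$ for every $t\le T$. Substitute the actual coefficients, with $h_s'=h_s\nu_s$, and multiply by $\hat L/n$. ∎

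*Proof of Lemma 2.9.* For each $g$, the label $\omega_{t+1}$ is nondecreasing in $\zeta_t$.

**Part 1.** Put $Y_s=\theta_s^j+\langle c_s,jg\rangle$, and consider the event

$$0<Y_t<\min(|\zeta_t|,1)/\alpha,\qquad Y_s\ge Y_t\ \text{ for all } s<t. \tag{10}$$

On this event, the test sample with zero signals keeps the label $j$ through time $t+1$. With signals $(0,\dots,0,\zeta_t)$, it switches at the last step. By the monotonicity, it suffices to bound the probability of (10) from below.

Write $jg=xp+g^\perp$ with $g^\perp\perp p$, so that $x$ and $g^\perp$ are independent. By Lemma 2.7(1), the first condition in (10) places $x$ in an interval of length at least $\min(|\zeta_t|,1)/\alpha$, on which $x=-(1+o(1))\sqrt\alpha$. This has probability at least $e^{-\alpha/2-o(\alpha)}\min(|\zeta_t|,1)$.

Fix such an $x$. If $c_s=c_t$, then $Y_s=Y_t$ by Lemma 2.7(2). Otherwise, parts 2 and 3 of that lemma give a constant $C_1$ with

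$$Y_s-Y_t\ge\|c_s-c_t\|\big(\langle p_s,g^\perp\rangle-C_1\big).$$

Let $q=\sum_r(p_r-\langle p_r,p\rangle p)$, summed over $r<t$ with $c_r\ne c_t$. Then $q\perp p$ and $\|q\|\le T$. Lemma 2.7(3) gives $\langle p_s,q\rangle\ge1-o(1)\ge1/2$. So the second condition in (10) holds whenever $g^\perp$ lies within distance $1$ of $2(C_1+1)q$. The probability of this is bounded below by a positive constant depending only on $T$.

**Part 2.** Run (8) twice with the same $g$, once with $\zeta$ and once with $(0,\dots,0,\zeta_t)$. The final labels can differ only if the two histories differ by time $t$. This has two consequences.

First, at the earliest disagreement we have $|A_s(\omega_0,\dots,\omega_s)+\langle c_s,g\rangle|\le\delta$ for some $s<t$. So $g$ lies in one of at most $2^T$ slabs, each of width at most $3\delta\sqrt\alpha$.

Second, one of the histories leaves $j$ by time $t$. At its first change, $\theta_r^j+\langle c_r,jg\rangle\le\delta$ for some $r<t$. By Lemma 2.7(1), this forces $\|g\|\ge\rho$, where $\rho=(1-o(1))\sqrt\alpha$.

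For $\|g\|\ge\rho\ge1$,

$$e^{-\|g\|^2/2}\le e^{-(\rho^2-1)/2}\,e^{-\|g\|^2/(2\rho^2)} .$$

Integrating over the slabs bounds the probability of disagreement by

$$2^T\cdot3\delta\sqrt\alpha\cdot\rho^Te^{-(\rho^2-1)/2}=e^{-\alpha/2+o(\alpha)}\delta .\qquad∎$$

### C.6 Proofs of Trapping and Recovery

We use one consequence of regularity repeatedly. If $\bar z^t=o(1)$ and $h_t\ne0$, then (3) and $\langle y,z^0\rangle=o(n)$ give

$$f_i^t=(1+o(1))h_ty_i\ \text{ uniformly in } i,\qquad \#\{i:z_i^0f_i^t<0\}=n/2+o(n). \tag{11}$$

*Proof of Theorem 2.10.* **Part 1.** Put $B=ne^{-\alpha b^2/2}$ and fix $b'\in(b,1-H)$. By (7), on $\mathcal E$ and for large $n$,

$$(r_i-b')_+\le2\big(|g_i|/\sqrt\alpha-b\big)_+ .$$

The right side has mean at most $2\alpha^{-1/2}e^{-\alpha b^2/2}$. By Markov's inequality, w.h.p. $\sum_i(r_i-b')_+\le\alpha^{-1/4}B$.

We show by induction that $M_t\le B$ for all $t$, starting from $M_0=0$. If $M_t\le B$, then for all $s\le t$,

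$$|h_s-h_0|\le2\hat L\|u\|_\infty B/n=o(1),\qquad |\bar z^s|\le|\bar z^0|+2B/n=o(1).$$

Hence $\|f^s\|_\infty\le H+o(1)$, with an error term independent of $t$. Now (5) gives

$$(1-H-b'-o(1))M_{t+1}\le\alpha^{-1/4}B .$$

So $M_{t+1}\le B$ once $n$ exceeds a bound independent of $t$.

**Part 2.** Consider the $n/2+o(n)$ samples with $z_i^0f_i^0<0$, which form a deterministic set. W.h.p. one of them has $z_i^0g_i\le-(1-o(1))\sqrt{2\log n}$. By (7) and (11), its argument in (2), multiplied by $z_i^0$, is at most

$$1+o(1)-(1-o(1))|h_0|-(1-o(1))\sqrt{2\log n/\alpha}.$$

This is negative under either hypothesis, so the sample moves. ∎

*Proof of Theorem 2.11.* In all three cases $R=0$ for large $n$. Put $\varepsilon_0=\varepsilon^2/4$ and $T=\lceil1/\varepsilon_0\rceil$. We work on $\mathcal E$ and on the event of Lemma 2.8. We first show that $|h_t|\ge10$ for some $t\le T$, and then that this leads to exact recovery.

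**Step 1: a decomposition.** Split each term in Lemma 2.8 as

$$\Psi(\zeta)=\Psi(0)+\big[\Psi(0,\dots,0,\zeta_t)-\Psi(0)\big]+\big[\Psi(\zeta)-\Psi(0,\dots,0,\zeta_t)\big].$$

Let $S_1,S_2,S_3$ be the three resulting contributions to $h_{t+1}$. Since $\sum_iu_i=0$, we have $S_1=\frac12\big(\Psi_t^{+1}(0)-\Psi_t^{-1}(0)\big)h_0$. Hence $|S_1|\le|h_0|\le\hat L\log n/\sqrt n$, and

$$|h_{t+1}|\ge|S_2|-|S_3|-\frac{2\hat L\log n}{\sqrt n}. \tag{12}$$

When (11) holds, monotonicity shows that every nonzero summand of $S_2$ has the sign of $h_t$. We may then bound $|S_2|$ from below using only the samples with $z_i^0f_i^t<0$.

**Step 2: growth in case 1.** Regularity gives $|h_0|\ge\hat L/(\sqrt n\log n)\ge n^{-1/2}$. As $h_0\to0$, it also gives $L\le n$. Hence $\alpha\le2\log n$ and $e^{o(\alpha)}=n^{o(1)}$. The hypotheses give

$$Le^{-\alpha/2}\ge L^{\varepsilon/2}\ge n^{2\varepsilon_0}.$$

We claim that, for $t<T$, if $|h_0|,\dots,|h_t|<10$, then $|h_{t+1}|\ge n^{\varepsilon_0}|h_t|$. Assume the claim for earlier times. Then $|h_0|\le|h_t|$, and by (3), for every $s<t$,

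$$\|f^s\|_\infty\le2|h_s|\le2n^{-\varepsilon_0}|h_t|\le1/\alpha .$$

By (4), $M_t\le100n/\alpha$. So (11) and Lemma 2.9 apply. Since $\min(|h_t|,1)\ge|h_t|/10$, they give

$$|S_2|\ge Le^{-\alpha/2}n^{-o(1)}|h_t|,\qquad |S_3|\le Le^{-\alpha/2}n^{-\varepsilon_0+o(1)}|h_t| .$$

The last term in (12) is at most $2|h_0|\log^2n$. Therefore

$$|h_{t+1}|\ge\big(n^{2\varepsilon_0-o(1)}-2\log^2n\big)|h_t|\ge n^{\varepsilon_0}|h_t|,$$

which proves the claim. Since $n^{T\varepsilon_0}|h_0|\ge\sqrt n$, some $t\le T$ has $|h_t|\ge10$.

**Step 3: growth in cases 2 and 3.** Take $t=0$, so that $S_3=0$. The variable $Y_0=\theta_0^j+\langle c_0,jg\rangle$ is Gaussian with mean $1+o(1)$ and variance $(1+o(1))/\alpha$. Let $\pi_*$ be the minimum over $i$ and $j$ of $\Pr_g(0<Y_0<|f_i^0|)$. By (11) and (12),

$$|h_1|\ge\hat L\Big(\frac{\pi_*}2-\frac{2\log n}{\sqrt n}\Big).$$

In case 3, $\pi_*\to1$. In case 2, $\pi_*\ge e^{-\alpha(1-H)^2/2-o(\alpha)}\ge n^{-1/2+c}$ for some $c>0$. Since $L\ge\varepsilon\sqrt n$, both cases give $|h_1|\to\infty$.

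**Step 4: exact recovery.** Lemma 2.6 and the bounds on $c_0$ and $\ell_0$ in Lemma 2.7(1) need only a deterministic starting partition whose average is $o(1)$. Applying them to $y$, with $T=0$, shows that w.h.p.

$$\|Wy\|_\infty\le C\sqrt{\log n/\alpha}\le L/12 .$$

Let $z$ be any partition with $|h|\ge10$. The update commutes with $z\mapsto-z$, so assume $h>0$. By (3),

$$y_i(z_i+\kappa+f_i)\ge(1/2-o(1))h-1-o(1)\ge h/3 .$$

So the new label of sample $i$ can differ from $y_i$ only if $|(Wz)_i|\ge h/3$. At most $9n\|W\|^2/h^2\le n/10$ samples satisfy this.

Now suppose that $z$ differs from $y$ in $k\le n/10$ places. Then $h\ge L/2\ge10$. An error at the next step requires $|(Wz)_i|\ge L/6$, and hence $|(W(z-y))_i|\ge L/12$. The number of such samples is at most

$$\frac{576\,\|W\|^2k}{L^2}\le\frac{k}{L^2}.$$

Since $L\ge n^{\min(\varepsilon,1/3)}$ for large $n$, no errors remain after a number of further iterations bounded in terms of $\varepsilon$. The case $k=0$ shows that the run then stays at $y$. ∎
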